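# Markovian Latent Models of Chaotic Markov Decision Processes Must Resolve the Noise

Claude

*Autonomous unpublished manuscript*

**Technical Report**

## Abstract

Policies for continuous environments can be verified by embedding states into a learned latent Markov decision process, provided that its local losses are small. We ask when such a model exists and how large it must be. For smooth environments that mix and are sensitive to perturbations in every direction, we prove a rigidity theorem. If an embedding locates the state to a fixed coarse precision, then either it locates the state up to the noise level $\sigma$, or the embedded traces of length $T$ are at total variation distance $1-O(1/T)$ from those of every latent model. The constants do not depend on the embedding, which may be stochastic or continuous. For observable, volume-preserving environments of this kind in dimension $d$, small local losses therefore require $\Theta(\sigma^{-d})$ latent states, the size of a uniform grid. Without noise, no finite model achieves them. For mechanical systems on the torus we obtain a dichotomy: the optimal size is bounded independently of $\sigma$ if the potential has a continuous translation symmetry, and is $\Theta(\sigma^{-d})$ otherwise.

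## 1 Introduction

Model checkers need finite models, whereas *reinforcement learning* (RL) is often applied to continuous *Markov decision processes* (MDPs). Delgrange, Nowé, and Pérez (2022) bridge this gap with a variational autoencoder. It learns a *state embedding* from which states can be reconstructed, together with a discrete *latent MDP* that imitates the embedded process. Extending Gelada et al. (2019), they bound the bisimulation distance between the two MDPs by *local losses*. The same losses underlie later work on distillation and safe policy improvement (Delgrange, Nowé, and Pérez 2023; Delgrange, Avalos, and Röpke 2026).

These guarantees are informative only if the losses can be made small. In the original experiments, the estimated transition loss mostly stays between $1/5$ and $3/5$. Does a sufficiently large and well-chosen latent space always remove the loss? And can a learned embedding be much smaller than a grid?

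We answer both questions in the negative, already for a controlled pendulum. The obstruction concerns the Markov property itself, and so does not depend on the loss or on the learning algorithm. We show that:

1. An embedding that is coarsely accurate and nearly Markovian determines the state up to the noise level (Thm. 3.4).
2. In conservative environments, the uniform grid is consequently of optimal size up to a constant factor, and without noise the local losses have a positive floor (Thm. 4.2).
3. A mechanical system escapes these conclusions exactly when its potential has a continuous translation symmetry (Thm. 4.4).

The proof shows that the Markov property makes accuracy improve itself. Past and future latent states each reveal some components of the present state at a finer scale than the present latent state does. They can be conditionally independent only if the present latent state already holds this information.

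**Other related work.** Delimpaltadakis and Gleizer (2025) prove rate-distortion lower bounds for abstractions of autonomous deterministic systems. Their error measure is Euclidean and their bounds vanish as the abstraction grows. Ours persist at every size when there is no noise. Allen et al. (2021) give sufficient conditions for an abstraction to be Markov. Banse et al. (2025) add memory to reduce the errors caused by non-Markovian partitions; our results show that choosing a better partition is no substitute. Gonzalez Laiz and Schneider (2026) require world models to be both dynamically consistent and injective. For memoryless embeddings, we derive the second property from consistency in total variation and coarse accuracy.

A *single* hyperbolic automorphism of the two-torus has arbitrarily fine partitions that are exactly Markov (Adler and Weiss 1967). Our theorem shows how a choice of actions destroys them, even approximately. Non-amenability is known to obstruct *invariant* finite partitions of group actions (Epstein and Tsankov 2010). Our assumptions are close to the expansion-on-average conditions of DeWitt and Dolgopyat (2025), and we check them by adapting known spectral arguments.

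## 2 Background

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mu$ for its Lebesgue measure. A difference $s-s'$ of points is represented in $(-\frac12,\frac12]^d$, so $|s-s'|$ is their distance. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. All spaces are standard Borel and all maps are measurable.

**Discrepancy measures.** We write $\mathcal L(X)$ for the law of $X$, $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ for total variation, and $D_{\mathrm{KL}}$ for the Kullback-Leibler divergence in nats.

**Markov decision processes.** The environment $\mathcal M_\sigma$ has state space $\mathcal S=\mathbb T^d$, a finite action set $\mathcal A$, rewards $\mathcal R\colon\mathcal S\times\mathcal A\to[-\frac12,\frac12]$, and labels $\ell\colon\mathcal S\to2^{\mathbf{AP}}$ with $\mathbf{AP}$ finite. Its transition function $\mathbf P$ is given by
$$S_{t+1}=f_{A_t}(S_t)+\sigma\zeta_t ,$$
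where each $f_a$ is a $C^1$ diffeomorphism and the $\zeta_t$ are independent standard Gaussian vectors. The noise level $\sigma$ ranges over a set $\Sigma$, which is either $\{0\}$ or $[0,1]$. We let $L\ge1$ be a Lipschitz constant for all $f_a^{\pm1}$, and $f_\omega$ be the composition along an action word $\omega$.

**Policies and stationary distributions.** Fix a memoryless policy $\pi$ and, for each $\sigma\in\Sigma$, a stationary distribution $\xi_\sigma$ of $\mathcal M_\sigma$ under $\pi$. Let $(S_t,A_t)_{t\in\mathbb Z}$ be the stationary process. For $k\geq 1$, the noiseless evolutions along the actions played are
$$F_k=f_{A_{k-1}}\circ\dots\circ f_{A_0},\qquad F_{-k}=f_{A_{-k}}^{-1}\circ\dots\circ f_{A_{-1}}^{-1}.$$

## 3 Latent Space Models

A *latent space model* consists of a space $\bar{\mathcal S}$, a possibly stochastic embedding $\phi(\cdot\mid s)$, a transition function $\bar{\mathbf P}(\cdot\mid z,a)$, and a policy $\bar\pi(\cdot\mid z)$ over $\mathcal A$. Given the state-action process, the latent states $Z_t\sim\phi(\cdot\mid S_t)$ are drawn independently.

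**Trace error.** Let $\mathbb P_T$ be the law of the embedded trace $(Z_{0:T},A_{0:T-1})$. Let $\bar{\mathbb P}_T$ be the law of the trace generated by $\bar\pi$ and $\bar{\mathbf P}$ from $\mathcal L(Z_0)$. The *trace error* is
$$\mathrm{err}_T=d_{TV}(\mathbb P_T,\bar{\mathbb P}_T).$$

**Accuracy.** The embedding is *$(r,\eta)$-accurate* if some decoder $g\colon\bar{\mathcal S}\to\mathcal S$ satisfies $\mathbb P(|S_0-g(Z_0)|>r)\le\eta$. Some accuracy must be required, since a collapsed embedding can have zero trace error.

We make three assumptions. None of them involves the latent model.

**Assumption 3.1 (Mixing).** *There is $\kappa>0$ such that $\mathbb E\,(h(S_1)-h(S_0))^2\ge\kappa\operatorname{Var}h(S_0)$ for all $\sigma\in\Sigma$ and $h\in L^2(\xi_\sigma)$.*

**Assumption 3.2 (Sensitivity).** *When $\sigma=0$, for $\xi_0$-almost every $s$, every $w\in\mathbb R^d\setminus\{0\}$, and both signs,*
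$$\mathbb P\Big(\limsup_{k\to\infty}\tfrac1k\log|DF_{\pm k}(s)\,w|>0\ \Big|\ S_0=s\Big)>0 .$$

**Assumption 3.3 (Stability).** *If $\Sigma=[0,1]$, then $d_{TV}(\xi_\sigma,\xi_0)\to0$ as $\sigma\to0$.*

Assumption 3.1 is a spectral gap, that is, a quantitative form of ergodicity. Assumption 3.2 says that every perturbation has some chance of being amplified, forwards and backwards in time. Both fail for a single hyperbolic automorphism. We verify all three for concrete environments in Sect. 4 and 5.

The claims of this section are proved in Appendix A.

### 3.1 Rigidity of Markovian Embeddings

**Theorem 3.4.** *Under Assumptions 3.1–3.3, there is $\delta>0$, and for every $\varepsilon\in(0,1)$ there is $C$, such that the following holds. For every $\sigma\in\Sigma$ and every latent space model whose embedding is $(\delta,\frac14)$-accurate,*

1. *either the embedding is $(C\sigma,\varepsilon)$-accurate,*
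2. *or $\mathrm{err}_T\ge1-C/T$ for all $T\ge1$.*

When $\sigma=0$, the first alternative says that the state can be recovered *exactly* with probability at least $1-\varepsilon$. In the second, real and latent traces are almost perfectly distinguishable after a number of steps that does not grow with the capacity of the model.

### 3.2 Lossy Embeddings

**Corollary 3.5.** *Under the same assumptions, there are $c,C>0$ such that every model with a $(\delta,\frac14)$-accurate embedding has $\mathrm{err}_T\ge1-C/T$ for all $T\geq1$ in each of these cases:*

1. *$\sigma=0$, $\xi_0$ has no atoms, and the distributions $\phi(\cdot\mid s)$ have densities with respect to a common $\sigma$-finite measure;*
2. *$\sigma>0$ and $|\bar{\mathcal S}|<c\,\sigma^{-d}$.*

The first case covers all finite or countable latent spaces, as well as Gaussian encoders with arbitrarily small positive definite covariances.

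## 4 Conservative Markov Decision Processes

We call the environment *conservative* if $d\ge2$ and each $f_a$ is $C^\infty$ and preserves $\mu$. In this case we take $\Sigma=[0,1]$, the uniformly random policy $\pi$, and $\xi_\sigma=\mu$, so that Assumption 3.3 holds. Other policies enter through Thm. 4.2. The proofs for this section and the next are in Appendix B.

**Lemma 4.1.** *A conservative environment satisfies Assumptions 3.1 and 3.2 if:*

- *(a) every function invariant under all $f_a$ is almost everywhere constant;*
- *(b) no probability measure on $\mathcal S\times\mathbb{RP}^{d-1}$ is invariant under all maps $(s,[w])\mapsto(f_a(s),[Df_a(s)w])$, and the same is true with $Df_a(s)^{-\top}$ in place of $Df_a(s)$;*
- *(c) every field of subspaces satisfying $Df_a(s)E(s)=E(f_a(s))$ almost everywhere, for all $a$, equals almost everywhere a fixed subspace on which all $Df_a(s)$ have determinant $\pm1$.*

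### 4.1 Local Losses and Model Size

**Local losses.** A *discrete* model has a finite latent space, a deterministic embedding with $\ell=\bar\ell\circ\phi$ for some latent labeling $\bar\ell$, and latent rewards $\bar{\mathcal R}$ in $[-\frac12,\frac12]$. For a distribution $\xi$ on $\mathcal S\times\mathcal A$, the losses of Delgrange, Nowé, and Pérez (2022) are
$$L^\xi_{\mathcal R}=\mathbb E_{s,a\sim\xi}\big|\mathcal R(s,a)-\bar{\mathcal R}(\phi(s),a)\big|,\qquad L^\xi_{\mathbf P}=\mathbb E_{s,a\sim\xi}\,d_{TV}\big(\phi\mathbf P(\cdot\mid s,a),\bar{\mathbf P}(\cdot\mid\phi(s),a)\big),$$
where $\phi\mathbf P$ is the law of the embedded successor. We drop the superscript for the uniform distribution $\xi_{\rm u}$. Let $\mathrm{size}_\varepsilon(\sigma)$ be the least size of a discrete model of $\mathcal M_\sigma$ with $L_{\mathcal R}+L_{\mathbf P}\le\varepsilon$, or $\infty$ if there is none.

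**Observability.** The *outputs* are the indicators of the atomic propositions and the functions $\mathcal R(\cdot,a)+\frac12$. The environment is *observable* if the functions $o\circ f_\omega$, over all outputs $o$ and words $\omega$, generate the Borel sets up to null sets. This excludes state variables that never affect a label or a reward. It also makes the accuracy hypothesis unnecessary.

**Theorem 4.2.** *Consider an observable conservative environment satisfying Assumptions 3.1 and 3.2. There is $c>0$ such that, for every $\sigma\in[0,1]$, every discrete model with $|\bar{\mathcal S}|<c\,\sigma^{-d}$, and every $\xi\ge\beta\xi_{\rm u}$,*
$$L^\xi_{\mathcal R}+L^\xi_{\mathbf P}\ge c\beta .$$
*For $\sigma=0$, this covers all discrete models. For each fixed $\varepsilon\in(0,c)$, we have $\mathrm{size}_\varepsilon(0)=\infty$ and $\mathrm{size}_\varepsilon(\sigma)=\Theta(\sigma^{-d})$ on $(0,1]$.*

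The distribution $\xi$ may depend on the model. Suppose that episodes start uniformly and have mean length $H$, and that the agent plays a uniform action with probability $p$ and follows any distilled policy otherwise. Its visitation distribution satisfies the condition with $\beta=p/H$.

*Remark 1.* If the labels alone give observability, taking $\mathcal R=0$ yields $L^\xi_{\mathbf P}\ge c\beta$. The bisimulation bound $\gamma L^\xi_{\mathbf P}/(1-\gamma)$ of Delgrange, Nowé, and Pérez (2022) is then vacuous for all these models once $\gamma\ge1/(1+c\beta)$.

### 4.2 Clocks and Symmetries

A conservative environment *has a clock* if, for every $\eta>0$, some bounded $h\colon\mathcal S\to\mathbb N$ satisfies $\mu\{h\circ f_a\ne h-1\}\le\eta$ for all $a$.

**Lemma 4.3.** *If the environment has a clock, then $\sup_{\sigma\in[0,1]}\mathrm{size}_\varepsilon(\sigma)<\infty$ for every $\varepsilon>0$.*

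*Remark 2.* The same construction works in every conservative environment if the embedding may read a step counter modulo $\lceil4/\varepsilon\rceil$. A bounded amount of memory thus removes the dependence on $\sigma$.

**Mechanical systems.** Let $d=2m$, and let $V\in C^\infty(\mathbb T^m)$ be a potential. Let $u_a\in\mathbb T^m$ be control forces whose differences generate a dense subgroup; two generic forces suffice. The semi-implicit Euler step on positions and momenta is
$$f_a(q,p)=(q+p',\,p'),\qquad p'=p-\nabla V(q)+u_a .$$
This environment is conservative. It is observable whenever the outputs determine $q$, since two successive positions determine $p$. We call $V$ *symmetric* if $x\cdot\nabla V\equiv0$ for some $x\ne0$.

**Theorem 4.4.** *Consider a mechanical system.*

1. *If $V$ is symmetric, then $\sup_\sigma\mathrm{size}_\varepsilon(\sigma)<\infty$ for every $\varepsilon>0$.*
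2. *Otherwise, Assumptions 3.1–3.3 hold. If the system is also observable, then $\mathrm{size}_\varepsilon(0)=\infty$ and $\mathrm{size}_\varepsilon(\sigma)=\Theta(\sigma^{-2m})$ for every sufficiently small $\varepsilon>0$.*

## 5 Examples

**Pendulum.** Take $m=1$, $V(q)=K\cos2\pi q$, and two torques with an irrational difference. Use the reward $\frac12\cos2\pi q$ and the label $\sin2\pi q\ge0$, which together determine $q$. Without gravity ($K=0$), finite models achieve arbitrarily small losses. For every $K\ne0$, the losses of all finite models of the noiseless pendulum are bounded away from zero.

**Two shears.** The constants of Thm. 3.4 come from compactness arguments. For a linear example, a separate entropy argument gives explicit ones. Let $f_1(x,y)=(x+y,y)$ and $f_2(x,y)=(x,x+y)$ on $\mathbb T^2$.

**Lemma 5.1.** *This environment satisfies Assumptions 3.1–3.3. Moreover, for $\sigma=0$, every discrete model whose cells have diameter at most $\frac14$ satisfies*
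$$\liminf_{T\to\infty}\tfrac1T D_{\mathrm{KL}}(\mathbb P_T\,\|\,\bar{\mathbb P}_T)\ge\log\tfrac{1+\sqrt5}{3}>0.075 .$$

## 6 Conclusion

In mixing and sensitive environments, an accurate memoryless embedding can be nearly Markovian only if it resolves the noise. Small local losses then cost as many states as a grid, up to a constant factor. A symmetry or a step counter removes this cost.

Our results concern latent traces and certificates in total variation. They do not rule out approximating a fixed discounted value, or making a Wasserstein loss small for a weaker latent metric. Thm. 3.4 allows general policies and does not require volume preservation, but we have verified its assumptions only in the conservative case. Benchmarks that clip velocities instead of wrapping them remain to be treated.

## Appendix A: Latent Space Models

Throughout, constants may depend on the environment and on $\pi$, but never on $\sigma$ or on the latent model.

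Let $\Gamma_n=L^n\sum_{i=-n}^{n-1}|\zeta_i|$, so that $\mathbb E\,\Gamma_n\le2nL^n\sqrt d$. Induction gives
$$|S_t-F_t(S_0)|\le\sigma\Gamma_n\qquad(1\le|t|\le n).\tag{1}$$
We write $G_\sigma$ for convolution with the law of $\sigma\zeta_0$. It is a contraction on $L^1(\mu)$ and converges strongly to the identity as $\sigma\to0$.

### A.1 From Trace Error to Conditional Independence

**Lemma A.1.** *There is $K$ such that, for every $t\ge0$ and all variables $X_i=\Psi(S_i,Z_{i:i+t},A_{i:i+t-1})$ with $|\Psi|\le1$, the average of $N$ consecutive $X_i$ has variance at most $K(t+1)/N$.*

*Proof.* Let $P$ be the transition operator of $(S_i)$. On mean-zero functions, Assumption 3.1 reads $\langle h-Ph,h\rangle\ge\frac\kappa2\|h\|^2$. By the Lax-Milgram lemma, $I-P$ is invertible on them, with inverse of norm at most $2/\kappa$. Hence
$$\mathbb E[X_0\mid S_0]-\mathbb EX_0=(h-Ph)(S_0)\quad\text{with }\|h\|\le2/\kappa .$$
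Put $D_i=X_i-\mathbb E[X_i\mid S_i]+h(S_{i+1})-Ph(S_i)$. Then
$$X_i-\mathbb EX_i=D_i+h(S_i)-h(S_{i+1}),\qquad\|D_i\|_2\le1+2/\kappa .$$
Let $\mathcal G_i$ be generated by $S_{\le i}$, $Z_{<i}$, and $A_{<i}$. We have $\mathbb E[D_i\mid\mathcal G_i]=0$, and $D_i$ is $\mathcal G_{i+t+1}$-measurable. So $D_i$ and $D_j$ are orthogonal when $|i-j|>t$. The centered sum thus has $L^2$ norm at most $(1+2/\kappa)\sqrt{N(2t+1)}+4/\kappa$. ∎

Define the past $H^-=(Z_{-n:-1},A_{-n:-1})$, the future $H^+=(Z_{1:n},A_{0:n-1})$, and
$$\Delta_n=\mathbb E\;d_{TV}\big(\mathcal L(H^-,H^+\mid Z_0),\ \mathcal L(H^-\mid Z_0)\otimes\mathcal L(H^+\mid Z_0)\big).$$
We say that $(\mathrm M_n)$ holds if $\Delta_n\le1/n$. Since $\Delta_n$ is nondecreasing, $(\mathrm M_{n+1})$ implies $(\mathrm M_n)$.

**Lemma A.2.** *For every $n$ there is $C$ such that, if $(\mathrm M_n)$ fails, then $\mathrm{err}_T\ge1-C/T$ for all $T\geq1$.*

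*Proof.* Put $t=2n$ and $x=\mathrm{err}_t$. Let $P_z$ and $\bar P_z$ be the conditional laws of $\mathbb P_t$ and $\bar{\mathbb P}_t$ given the middle latent state $z$. Changing the law of that state from its latent to its real version costs at most $x$. Hence $\mathbb E\,d_{TV}(P_{Z_0},\bar P_{Z_0})\le2x$.

By the Markov property, $\bar P_z$ is the product of its past and future marginals. So $P_z$ is within $3\,d_{TV}(P_z,\bar P_z)$ of the product of its own marginals. This gives $\Delta_n\le6x$, and thus $x>1/(6n)$.

Choose an event $E$ with $\mathbb P_t(E)-\bar{\mathbb P}_t(E)=x$. Let $\bar p(z)$ be its probability in the latent model started at $z$. For $T>t$, let $X$ be the average of
$$X_i=\mathbf 1_E(Z_{i:i+t},A_{i:i+t-1})-\bar p(Z_i),\qquad 0\le i<N=T-t .$$
Under $\mathbb P_T$, the variable $X$ has mean $x$ and variance at most $K(t+1)/N$. Under $\bar{\mathbb P}_T$, each $X_i$ has mean zero given the trace up to $Z_i$. Terms at distance at least $t$ are then orthogonal, and $X$ has second moment at most $2t/N$. Applying Chebyshev's inequality to the test $X>x/2$ gives
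$$1-\mathrm{err}_T\le\frac{(4K+8)(t+1)}{(T-t)\,x^2}.$$
This proves the claim for $T\ge2t$. Taking $C\ge2t$ covers smaller $T$. ∎

### A.2 Raising the Success Probability

**Lemma A.3.** *For every $\eta>0$ there are $n$ and $C\ge1$ such that, if $(\mathrm M_n)$ holds and $\phi$ is $(r,\frac14)$-accurate with $r\ge\sigma$, then $\phi$ is $(Cr,\eta)$-accurate.*

*Proof.* Let $g$ be the decoder, and call a time $t$ *good* if $|g(Z_t)-S_t|\le r$. By Lem. A.1, we can fix $n$ so that a strict majority of any $n$ consecutive times is good with probability at least $1-\eta/8$. By Markov's inequality, fix $R$ with $\mathbb P(\Gamma_n>R)\le\eta/8$. Put $\rho=L^n(1+R)r$ and $x_t=F_t^{-1}(g(Z_t))$. By (1), if $\Gamma_n\le R$, then $|x_t-S_0|\le\rho$ for all good $t$ with $1\le|t|\le n$.

Let $X^+$ be the first of $x_1,\dots,x_n$ that has a strict majority of these points within distance $2\rho$, or $x_1$ if there is none. Define $X^-$ likewise from $x_{-n},\dots,x_{-1}$. Each $X^\pm$ is a function of $H^\pm$. Since two strict majorities intersect,
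$$\mathbb P(|X^\pm-S_0|>3\rho)\le\eta/4 .$$

Draw $\tilde X$ from $\mathcal L(X^-\mid Z_0)$ using fresh randomness. The law of $(X^+,\tilde X)$ is within $\Delta_n$ of that of $(X^+,X^-)$. Hence $\mathbb P(|X^+-\tilde X|>6\rho)\le\eta/2+1/n$. We may assume $n\ge4/\eta$, which gives $\mathbb P(|\tilde X-S_0|>9\rho)\le\eta$. Finally, $\tilde X$ is a function of $Z_0$ and an independent seed. Fixing a suitable seed gives a decoder. ∎

### A.3 Independent Views of One Vector

The next lemma says that a vector with two independent random views, each covering all directions on average, is constant. The tail-squaring step is the device of Fernique (1970).

**Lemma A.4.** *For all $b,\tau\in(0,1)$ there is $\eta>0$ with the following property. Let $v$ be a random vector in $\mathbb R^d$ and $Q^+,Q^-$ be random symmetric matrices, all three independent, with*
$$0\preceq Q^\pm\preceq I,\qquad\mathbb E\,Q^\pm\succeq bI,\qquad\mathbb P(|v|>1)\le b^2/8 .$$
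*Suppose that $Y^+$ and $Y^-$ are independent of each other and $\mathbb P(|Y^\pm-Q^\pm v|>\eta)\le\eta$. Then $\mathbb P(|v-x|>\tau)\le\tau$ for some $x\in\mathbb R^d$.*

*Proof.* For a unit vector $w$, the variable $\langle Q^\pm w,w\rangle$ lies in $[0,1]$ and has mean at least $b$. So $|Q^\pm w|\ge b/2$ with probability at least $b/2$.

Let $G(R)=\mathbb P(|v|>R)$, and take $R\ge1$ and $\eta\le\frac12$. Given any $v$ with $|v|>4R/b$, both $|Q^\pm v|$ exceed $2R$ with probability at least $b^2/4$. Therefore
$$\tfrac{b^2}4\,G(4R/b)\le\mathbb P\big(|Y^+|>\tfrac32R\big)\,\mathbb P\big(|Y^-|>\tfrac32R\big)+2\eta\le(G(R)+\eta)^2+2\eta .$$

Suppose that the lemma fails along a sequence of examples with $\eta\to0$. Let $\bar G$ be the upper limit of their tail functions, and put $y_j=\frac4{b^2}\bar G((4/b)^j)$. Then $y_0\le\frac12$ and $y_{j+1}\le y_j^2$, so $y_j\le2^{-2^j}$. The sequence is thus tight, and a subsequence converges in law to an independent triple $(v,Q^+,Q^-)$ with $\mathbb E|v|^2<\infty$ and $\mathbb E\,Q^\pm\succeq bI$.

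The pair $(Q^+v,Q^-v)$ is the limit in law of $(Y^+,Y^-)$, so its two components are independent. Their cross-covariance therefore vanishes:
$$(\mathbb E\,Q^+)\operatorname{Cov}(v)\,(\mathbb E\,Q^-)=0 .$$
The outer factors are invertible, so $v$ is constant. The subsequence then converges in probability to a constant, a contradiction. ∎

### A.4 Directions Revealed by the Dynamics

Let $W^+=A_{0:k-1}$ and $W^-=A_{-k:-1}$. Let $M^\pm(s,\omega)$ be the value of $DF_{\pm k}(s)$ when $W^\pm=\omega$. For $\lambda>0$ and $M=M^\pm(s,\omega)$, define
$$Q^\pm(s,\omega)=(M^\top M+e^{2\lambda k}I)^{-1}M^\top M .$$
This is a soft projection onto the strongly expanded directions. It is continuous in $s$, and the singular value decomposition gives
$$0\preceq Q^\pm\preceq I,\qquad\|Q^\pm(M^\pm)^{-1}\|\le e^{-\lambda k}.\tag{2}$$

We use Oseledets' theorem in the following form (Ruelle 1979). Let $M_k$ be the successive products of a stationary sequence of bounded matrices with bounded inverses. Almost surely, $(M_k^\top M_k)^{1/2k}$ converges to a matrix $\Lambda$. Moreover, for every $w\ne0$, $|M_kw|^{1/k}$ converges to the largest eigenvalue of $\Lambda$ whose eigenspace is not orthogonal to $w$.

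**Lemma A.5.** *There are $b\in(0,1)$ and $\lambda>0$ such that, for all large $k$ and all $\alpha>0$, there are $\sigma_1>0$ and distributions $p^\pm(\cdot\mid s)$ on $\mathcal A^k$, continuous in $s$, with the following properties for all $\sigma\in\Sigma\cap[0,\sigma_1]$.*

1. *$\mathbb E\,d_{TV}\big(\mathcal L(W^\pm\mid S_0),\,p^\pm(\cdot\mid S_0)\big)\le\alpha$.*
2. *The matrices $B^\pm(s)=\sum_\omega p^\pm(\omega\mid s)\,Q^\pm(s,\omega)$ both satisfy $B^\pm(S_0)\succeq2bI$ with probability at least $0.98$.*

*Proof.* First let $\sigma=0$. Let $\Lambda^\pm$ be the Oseledets limits for $DF_{\pm k}(S_0)$, and $\Pi^\pm_\lambda$ their spectral projections on $(e^\lambda,\infty)$. Assumption 3.2 says that $\mathbb E[\Pi_0^\pm\mid S_0]$ is almost surely positive definite. Also, $\Pi^\pm_\lambda$ increases to $\Pi^\pm_0$ as $\lambda\downarrow0$. We can therefore choose $b,\lambda>0$ so that both $\mathbb E[\Pi^\pm_\lambda\mid S_0]\succeq4bI$ with probability greater than $0.99$. By avoiding countably many values, we ensure that $e^\lambda$ is almost surely not an eigenvalue of $\Lambda^\pm$.

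The functions $x^{2k}/(x^{2k}+e^{2\lambda k})$ converge to $\mathbf 1_{x>e^\lambda}$ uniformly for $x\geq0$ away from $e^\lambda$. Hence $Q^\pm(S_0,W^\pm)\to\Pi^\pm_\lambda$ almost surely. For all large $k$, it follows that both $\mathbb E[Q^\pm(S_0,W^\pm)\mid S_0]\succeq3bI$ with probability greater than $0.99$. Approximating $\mathcal L(W^\pm\mid S_0=s)$ in $L^1(\xi_0)$ by continuous maps into the simplex gives both claims, with room to spare.

For $\Sigma=[0,1]$, it remains to show that $\mathcal L(S_0,W^\pm)$ converges in total variation as $\sigma\to0$. Each $\xi_\sigma$ with $\sigma>0$ has a density. By Assumption 3.3 so does $\xi_0$, and the densities converge in $L^1(\mu)$.

- The density of $S_0$ on the event $W^-=\omega$ is obtained from that of $\xi_\sigma$ by $k$ operators $h\mapsto G_\sigma(f_a)_*(\pi(a\mid\cdot)\,h)$.
- The function $\mathbb P(W^+=\omega\mid S_0=\cdot)$, which is bounded by one, is obtained from $1$ by $k$ operators $h\mapsto\pi(a\mid\cdot)\,(G_\sigma h)\circ f_a$.

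All these operators are uniformly bounded on $L^1(\mu)$ and converge strongly as $\sigma\to0$. This gives the convergence. ∎

### A.5 Halving the Reconstruction Error

**Lemma A.6.** *There are $n_0$, $\delta>0$, and $C_0\ge1$ such that the following holds. If $(\mathrm M_{n_0})$ holds and $\phi$ is $(r,\frac14)$-accurate, with $0<r\le\delta$ and $r\ge C_0\sigma$, then $\phi$ is $(r/2,\frac14)$-accurate.*

*Proof.* **Constants.** We choose them in this order.

1. Take $b,\lambda$ from Lem. A.5 and put $\theta=b^2/8$.
2. Let $C_1$ be the constant of Lem. A.3 for failure probability $\theta/200$. Put $\tau=1/(100C_1)$.
3. Take $\eta\le\theta$ from Lem. A.4 for $b$ and $\tau$. Put $\alpha=\eta/1000$.
4. Let $C_2$ be the constant of Lem. A.3 for failure probability $\alpha$. Put $R=2C_2+1$.
5. Fix $k$ large enough for Lem. A.5, with $(R+1)e^{-\lambda k}\le\eta$. Take $p^\pm$ and $\sigma_1$ from that lemma for $k$ and $\alpha$.
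6. Take $n_0\ge\max(k,1/\alpha)$ large enough for both uses of Lem. A.3.

Write $\rho=C_1r$. Choose $C_0$ so that $r\ge C_0\sigma$ implies $\mathbb P(\sigma\Gamma_k>\rho/2)\le\alpha$. Finally, choose $\delta\le\sigma_1$ so small that $r\le\delta$ implies $(L^kR+R+1)\rho<\frac12$ and, on every ball of radius $R\rho$:

- each possible map $F_{\pm k}$ is within $\rho/2$ of its linearization at the center;
- $p^\pm$ varies by at most $\alpha$ in total variation;
- $B^\pm$ varies by at most $b$ in norm.

**One decoder for two scales.** Lem. A.3 gives a decoder $g_1$ with error at most $\rho$ except with probability $\theta/200$. It also gives $g_2$ with error at most $C_2\rho$ except with probability $\alpha$. Set $g=g_1$ where $|g_1-g_2|\le(C_2+1)\rho$, and $g=g_2$ elsewhere. If $g_2$ succeeds, then $g$ has error at most $R\rho$. If both succeed, then $g=g_1$. So the rescaled errors $v_t=(S_t-g(Z_t))/\rho$ satisfy
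$$\mathbb P(|v_t|>1)\le\theta/100,\qquad\mathbb P(|v_t|>R)\le\alpha .\tag{3}$$

**Estimates from the past and the future.** Let $\hat s=g(Z_0)$, and let $H^\pm$ have length $k$. Define
$$\hat Y^\pm=Q^\pm(\hat s,W^\pm)\;M^\pm(\hat s,W^\pm)^{-1}\;\frac{g(Z_{\pm k})-F_{\pm k}(\hat s)}\rho .$$
This is a function of $(Z_0,H^\pm)$. Except with probability $4\alpha$, we have $|v_{-k}|,|v_0|,|v_k|\le R$ and $\sigma\Gamma_k\le\rho/2$. On this event, (1) gives
$$\begin{aligned}g(Z_{\pm k})-F_{\pm k}(\hat s)&=[g(Z_{\pm k})-S_{\pm k}]+[S_{\pm k}-F_{\pm k}(S_0)]+[F_{\pm k}(S_0)-F_{\pm k}(\hat s)]\\&=\rho\,\big(M^\pm(\hat s,W^\pm)\,v_0+y^\pm\big),\qquad|y^\pm|\le R+1 .\end{aligned}$$
The identity holds in $\mathbb R^d$ because the right side has norm less than $\frac12$. By (2),
$$|\hat Y^\pm-Q^\pm(\hat s,W^\pm)\,v_0|\le(R+1)e^{-\lambda k}\le\eta .\tag{4}$$

**Decoupling the actions.** Given $(S_0,Z_0)$, the words $W^\pm$ are independent, with laws $\mathcal L(W^\pm\mid S_0)$. Conditionally on $(S_0,Z_0)$, couple them maximally with independent words $\tilde W^\pm$ of laws $p^\pm(\cdot\mid\hat s)$. The two pairs differ with probability at most $5\alpha$. Here $2\alpha$ comes from Lem. A.5, $2\alpha$ from the variation of $p^\pm$, and $\alpha$ from the event $|v_0|>R$.

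Put $\tilde Q^\pm=Q^\pm(\hat s,\tilde W^\pm)$. Given $Z_0$, the variables $v_0,\tilde Q^+,\tilde Q^-$ are independent, and $\tilde Q^\pm$ has mean $B^\pm(\hat s)$. By (4), both inequalities $|\hat Y^\pm-\tilde Q^\pm v_0|\le\eta$ hold outside an event $\mathcal E$ of probability at most $9\alpha$.

**Conditioning on the present.** Call $z$ *regular* if:

- $B^\pm(g(z))\succeq bI$ for both signs;
- $\mathbb P(|v_0|>1\mid Z_0=z)\le\theta$;
- $\mathbb P(\mathcal E\mid Z_0=z)\le\eta/2$;
- $\mathcal L(H^-,H^+\mid Z_0=z)$ is within $\eta/2$ of the product of its marginals.

The first condition fails with probability at most $0.02+\alpha$, by Lem. A.5 and (3). By Markov's inequality and $\Delta_k\le\alpha$, the others fail with probabilities at most $0.01$, $0.018$, and $0.002$. So $Z_0$ is regular with probability at least $0.94$.

Condition on a regular $z$. By the fourth condition, $(\hat Y^+,\hat Y^-)$ can be coupled with an independent pair $(Y^+,Y^-)$ that equals it except with probability $\eta/2$. Lem. A.4 now applies to $v_0$, $\tilde Q^\pm$, and $Y^\pm$. Hence $\mathcal L(S_0\mid Z_0=z)$ gives mass at least $0.99$ to a ball of radius $\tau\rho=r/100$.

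Fix a finite $r/4$-net of $\mathcal S$. Decode $z$ as the net point whose ball of radius $r/2$ has the largest conditional mass. This decoder has error greater than $r/2$ with probability at most $0.07$. ∎

### A.6 Proof of Theorem 3.4

Take $n_0,\delta,C_0$ from Lem. A.6. Let $n\ge n_0$ and $C'$ satisfy Lem. A.3 for failure probability $\varepsilon/2$. If $(\mathrm M_n)$ fails, Lem. A.2 gives the second alternative.

Otherwise, iterate Lem. A.6 from $r=\delta$. The embedding is $(r,\frac14)$-accurate, and hence $(C'r,\varepsilon/2)$-accurate, for every $r>0$ with $r\ge C_0\sigma$. If $\sigma>0$, taking $r=C_0\sigma$ gives the first alternative.

If $\sigma=0$, let $a_r(z)$ be the supremum of the masses that $\mathcal L(S_0\mid Z_0=z)$ gives to balls of radius $r$ with rational centers. We have $\mathbb E\,a_r(Z_0)\ge1-\varepsilon/2$ for all $r>0$. By compactness, $a_r(z)$ decreases as $r\downarrow0$ to the largest mass $a(z)$ of a point. So $\mathbb E[1-a(Z_0)]\le\varepsilon/2$. Decode $z$ as the atom of mass greater than $\frac12$ when there is one, and as $0$ otherwise. This fails with probability at most $2\,\mathbb E[1-a(Z_0)]\le\varepsilon$. ∎

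### A.7 Proof of Corollary 3.5

We exclude the first alternative of Thm. 3.4 for $\varepsilon=\frac12$.

In case 1, let $\nu$ be the dominating measure. The law of $(S_0,Z_0)$ is absolutely continuous with respect to $\xi_0\otimes\nu$. The graph of any decoder is null for this product, because $\xi_0$ has no atoms.

In case 2, $\xi_0$ has a density and $\xi_\sigma\to\xi_0$. So there are $c',\sigma_0>0$ such that $\mu(E)\le c'$ implies $\xi_\sigma(E)<\frac12$ for $\sigma\le\sigma_0$. The balls of radius $C\sigma$ around the decoded points have total volume at most $|\bar{\mathcal S}|(2C\sigma)^d$. It suffices to take $c=\min(c'(2C)^{-d},\sigma_0^d)$, since no model is then small enough when $\sigma>\sigma_0$. ∎

## Appendix B: Details on Conservative MDPs

### B.1 Proof of Lemma 4.1

The first part is a soft version of the microlocal approach of DeWitt and Dolgopyat (2025). The second follows the spectral method of Furstenberg (1963).

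**Mixing.** We claim that, for some $\kappa_0>0$ and all mean-zero $h\in L^2(\mu)$,
$$\operatorname{avg}_a\|h\circ f_a-h\|^2\ge\kappa_0\|h\|^2 .\tag{5}$$
Otherwise, there are mean-zero unit vectors $h_j$ with $\|h_j\circ f_a-h_j\|\to0$ for all $a$. Their weak limit points are invariant, so $h_j\rightharpoonup0$ by (a).

By Gérard (1991, Thm. 1), a subsequence has a *defect measure*. This is a probability measure $\nu$ on the cosphere bundle $\mathcal S\times\mathbb S^{d-1}$ such that $\langle Bh_j,h_j\rangle\to\int b\,d\nu$ for every classical pseudodifferential operator $B$ of order zero with principal symbol $b$. Conjugating $B$ by $h\mapsto h\circ f_a$ gives another such operator. Its symbol is $b$ transported by the cotangent lift of $f_a$ (Hörmander 1985, Thm. 18.1.17). As the $h_j$ are almost invariant, $\nu$ is invariant under these lifts. This contradicts (b) and proves (5).

We now add noise. The transition operator is $Ph=\operatorname{avg}_a(G_\sigma h)\circ f_a$, so
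$$\mathbb E(h(S_1)-h(S_0))^2=2\langle h-Ph,h\rangle=\operatorname{avg}_a\|(G_\sigma h)\circ f_a-h\|^2+\|h\|^2-\|G_\sigma h\|^2 .$$
The Fourier multipliers of $G_\sigma$ lie in $[0,1]$, whence $\|h\|^2-\|G_\sigma h\|^2\ge\|h-G_\sigma h\|^2$. By the triangle inequality, the displayed quantity is at least $\frac12\operatorname{avg}_a\|h\circ f_a-h\|^2$. Assumption 3.1 holds with $\kappa=\kappa_0/2$.

**Sensitivity.** Each $f_a$ preserves $\mu$, so past and future actions are uniform and independent, also given $S_0$. Conditions (b) and (c) are unchanged if we invert all $f_a$. It is thus enough to treat forward time.

Let $E(s)$ be the space of vectors whose growth rate from $s$ is almost surely nonpositive. It is measurable, being almost everywhere the kernel of $\mathbb E[\Pi_0^+\mid S_0=s]$. Conditioning on the first action gives $Df_a(s)E(s)\subseteq E(f_a(s))$. Since $f_a$ preserves $\mu$, the dimensions agree almost everywhere, and equality holds. By (c), $E(s)$ is a fixed subspace $E$. Suppose that $E\ne0$.

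The maps $(s,w)\mapsto(f_a(s),Df_a(s)w)$ preserve volume on $\mathcal S\times E$. They induce unitary operators $U_a$ on $L^2(\mathcal S\times E)$. Let $U$ be their average.

Suppose that $U$ has spectral radius one. Then it has an approximate eigenvalue $z$ with $|z|=1$, that is, $\|Uh_j-zh_j\|\to0$ for unit vectors $h_j$. Uniform convexity gives $\|U_ah_j-zh_j\|\to0$ for each $a$. The probability densities $|h_j|^2$ are therefore almost invariant. A limit point of their images on the compact space of pairs $(s,[w])$ contradicts (b).

Hence $\|U^k\|\le Ce^{-ck}$ for some $c>0$. Let $h$ be the indicator of $|w|\le1$, and let $M_k=DF_k(S_0)|_E$. We have $\|M_k\|\ge1$ because $|\det M_k|=1$. Every $w$ with $|w|\le\|M_k\|^{-1}$ satisfies $|w|\le 1$ and $|M_kw|\le1$, so
$$Ce^{-ck}\ge\frac{\langle U^kh,h\rangle}{\|h\|^2}\ge\mathbb E\,\|M_k\|^{-\dim E}\ge\exp\big(-\dim E\cdot\mathbb E\log\|M_k\|\big).$$
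But $\frac1k\log\|M_k\|$ is bounded and tends to zero almost surely, by the definition of $E$. This is a contradiction, so $E=0$. ∎

### B.2 Proof of Theorem 4.2

**Losses control traces.** Take $\bar\pi$ uniform. Given $(S_0,Z_{0:t},A_{0:t})$, the law of $Z_{t+1}$ is the conditional average of $\phi\mathbf P(\cdot\mid S_t,A_t)$. By convexity and stationarity, its expected distance to $\bar{\mathbf P}(\cdot\mid Z_t,A_t)$ is at most $L_{\mathbf P}$.

Replace the transitions one at a time. It follows that the law of $(S_0,Z_{0:T},A_{0:T-1})$ is within $TL_{\mathbf P}$ of the law obtained by drawing $S_0\sim\mu$ and running the latent model from $\phi(S_0)$. In particular,
$$\mathrm{err}_T\le TL_{\mathbf P}.\tag{6}$$

**Losses control accuracy.** Let $o$ be an output and $\bar o$ its latent counterpart, so that $\|o-\bar o\circ\phi\|_1\le|\mathcal A|L_{\mathcal R}$. For a word $\omega$ of length $t$, let $\bar o_\omega(z)$ be the latent expectation of $\bar o$ after playing $\omega$ from $z$. The comparison above gives
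$$\big\|\,\mathbb E[o(S_t)\mid S_0=\cdot\,,\ A_{0:t-1}=\omega]-\bar o_\omega\circ\phi\,\big\|_1\le|\mathcal A|\,L_{\mathcal R}+|\mathcal A|^t\,t\,L_{\mathbf P}.$$
As $\sigma\to0$, the conditional expectation tends to $o\circ f_\omega$ in $L^1(\mu)$, since $G_\sigma\to I$ strongly.

Identify $\mathcal S$ with $[0,1)^d$. By observability, martingale convergence, and the density of continuous functions, there are a finite vector $O$ of functions $o\circ f_\omega$ and a continuous map $\Psi$ on the unit cube such that
$$\mu\{s:|\Psi(O(s))-s|>\delta/2\}\le\tfrac18 .$$
Decode $z$ by applying $\Psi$ to the corresponding values $\bar o_\omega(z)$. Since $\Psi$ is uniformly continuous, there are $\varepsilon_0,\sigma_0>0$ such that $\phi$ is $(\delta,\frac14)$-accurate whenever $L_{\mathcal R}+L_{\mathbf P}\le\varepsilon_0$ and $\sigma\le\sigma_0$.

**Lower bound.** Let $c_1,C$ be the constants of Cor. 3.5. Put $T=\lceil2C\rceil$ and $c=\min(c_1,\sigma_0^d,\varepsilon_0,1/(2T))$. Suppose that $|\bar{\mathcal S}|<c\sigma^{-d}$, which forces $\sigma<\sigma_0$. If $L_{\mathcal R}+L_{\mathbf P}<c$, then $\phi$ is $(\delta,\frac14)$-accurate, and Cor. 3.5 gives $\mathrm{err}_T\ge\frac12$. This contradicts (6). Both losses integrate nonnegative functions, so the bound for $\xi\ge\beta\xi_{\rm u}$ follows.

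**Upper bound.** We use the usual grid construction (cf. Abate et al. 2010). Take cubes of side at most $\varepsilon\sigma/(2L\sqrt d)$. Split them according to the labels and to the intervals of length $\varepsilon/2$ that contain the rewards. This gives $O(\sigma^{-d})$ cells for fixed $\varepsilon$. Copy the rewards and embedded transitions of each cell from a representative. Within a cell, the Gaussian successor laws have means within $\varepsilon\sigma/2$, so they are within $\varepsilon/2$ in total variation. Both losses are at most $\varepsilon/2$. ∎

### B.3 Proof of Lemma 4.3

Take $h$ for $\eta=\varepsilon/4$. Let $\chi(s)$ record the label of $s$ and its rewards rounded to within $\varepsilon/2$. Define the finite-valued embedding
$$\phi(s)=\Big(h(s),\ \big(\chi(f_\omega(s))\big)_{|\omega|\le h(s)}\Big).$$
If $h(f_a(s))=h(s)-1$, then $\phi(f_a(s))$ is obtained from $\phi(s)$ by decrementing the counter and passing to the subtree below $a$. Let $\bar{\mathbf P}$ perform this operation, and define it arbitrarily when the counter is zero. Then $L_{\mathcal R}\le\varepsilon/2$ and
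$$L_{\mathbf P}\le\varepsilon/4+\mathbb P\big(\phi(S_0+\sigma\zeta_0)\ne\phi(S_0)\big).$$
Translations are continuous in $L^1(\mu)$, so the last term is at most $\varepsilon/4$ for all $\sigma$ below some $\sigma_0>0$. For $\sigma\ge\sigma_0$, the grid of Sect. B.2 has bounded size. ∎

### B.4 Proof of Theorem 4.4

**Symmetric potentials.** The vectors $x$ with $x\cdot\nabla V\equiv0$ are those orthogonal to the Fourier support of $V$. They form a rational subspace, so we can take $x\in\mathbb Z^m\setminus\{0\}$. For an integer $j\ge1$, the map $\psi(q,p)=(jx\cdot q,\ jx\cdot p)$ sends $\mu$ to the Lebesgue measure on $\mathbb T^2$. It satisfies
$$\psi\circ f_a=J\circ\psi+(jx\cdot u_a,\ jx\cdot u_a),\qquad J(y_1,y_2)=(y_1+y_2,\ y_2).$$

The map $J$ preserves measure and is aperiodic almost everywhere. By Rokhlin's lemma, for each $n$ there is a set $B$ such that $B,JB,\dots,J^{n-1}B$ are disjoint and cover all but measure $1/n$. Set $h_0=n-1-i$ on $J^iB$, and $h_0=0$ elsewhere. Then $h_0\circ J=h_0-1$ outside measure $2/n$.

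By Dirichlet's theorem, $j$ can be chosen to make all $jx\cdot u_a$ arbitrarily close to $0$ modulo $1$. By continuity of translations, $h=h_0\circ\psi$ then satisfies $h\circ f_a=h-1$ outside measure $3/n$. The environment has a clock, and Lem. 4.3 applies.

**Other potentials.** By Thm. 4.2, it suffices to check the conditions of Lem. 4.1.

(a) With $u=u_a-u_{a'}$, the maps $f_a\circ f_{a'}^{-1}$ and $f_{a'}^{-1}\circ f_a$ are the translations by $(u,u)$ and $(0,u)$. These generate a dense group of translations of $\mathcal S$, so invariant functions are constant.

(b) The Jacobian is
$$Df_a(q,p)=JN_q,\qquad J=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad N_q=\begin{pmatrix}I&0\\-\nabla^2V(q)&I\end{pmatrix}.$$
It is symplectic, so it is conjugate to its inverse transpose by a fixed matrix. We therefore need only the first half of (b).

An invariant probability measure is invariant under all translations of $\mathcal S$, so it has the form $\mu\otimes\nu$. Then $\nu$ is invariant under $JN_q$ for almost all $q$, and by continuity for all $q$. It is thus invariant under
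$$N_{q'}^{-1}N_q=I+D,\qquad D(x,y)=\big(0,\ (\nabla^2V(q')-\nabla^2V(q))\,x\big),\qquad D^2=0 .$$
If $Dw\ne0$, the iterates $[w+nDw]$ converge to $[Dw]\ne[w]$. By Poincaré recurrence, $Dw=0$ for $\nu$-almost every $[w]$.

Apply this to a countable dense set of pairs $(q,q')$. For $\nu$-almost every $[x,y]$, the vector $\nabla^2V(q)\,x$ does not depend on $q$. Its mean over the torus is zero, so it vanishes. Then $x\cdot\nabla V$ is constant with mean zero, and $x=0$ because $V$ is not symmetric. Hence $\nu$ is carried by $\{x=0\}$. But $JN_q(0,y)=(y,y)$, which contradicts invariance.

(c) An invariant field is invariant under a dense group of translations, so it is a fixed subspace $E$ almost everywhere. All $JN_q$ preserve $E$. So does their average $J$, and hence so does each $N_q$. Both $J$ and $N_q$ are unipotent, so their determinants on $E$ equal one. ∎

### B.5 Proof of Lemma 5.1

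**Assumptions.** The map $f=f_2\circ f_1$ is a hyperbolic automorphism. It is ergodic, which gives (a). By the recurrence argument of Sect. B.4, a measure on directions that is invariant under both shears would be carried by each of the two axes, which is impossible. The same holds for the inverse transposes, which gives (b). An invariant field has constant dimension by (a), and an invariant line field would contradict (b). This gives (c).

**Divergence.** Write $\mathrm H$ for Shannon entropy. Cross-entropy is at least entropy, so
$$D_{\mathrm{KL}}(\mathbb P_T\,\|\,\bar{\mathbb P}_T)\ge T\,\mathrm H(Z_1\mid Z_0,A_0)-\mathrm H(Z_{0:T}\mid A_{0:T-1}).\tag{7}$$

Let $\varphi=(1+\sqrt5)/2$. The matrix of $f$ has norm and leading eigenvalue $\varphi^2<3$. Suppose that two full orbits of $f$ stay within distance $\frac14$. Their differences $w_n\in\mathbb R^2$ satisfy $w_{n+1}-fw_n\in\mathbb Z^2$ and $|w_{n+1}-fw_n|<1$. They therefore form a bounded linear orbit, which must be zero. So the cells of $\phi$ form a generating partition for $f$.

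By the Kolmogorov-Sinai theorem, the entropy rate of this partition is the entropy of $f$, namely $2\log\varphi$ (Walters 1982). As $f_1$ preserves $\mu$,
$$2\,\mathrm H(Z_1\mid Z_0,A_0)=\mathrm H(\phi\circ f_1\mid\phi)+\mathrm H(\phi\circ f\mid\phi\circ f_1)\ge\mathrm H(\phi\circ f\mid\phi)\ge2\log\varphi .$$

Ruelle's inequality for independent random smooth maps (Liu and Qian 1995, Ch. II) bounds $\lim\frac1T\mathrm H(Z_{0:T}\mid A_{0:T-1})$ by the sum of the positive Lyapunov exponents. Here this sum is $\lim\frac1T\mathbb E\log\|DF_T\|$. The matrices are nonnegative and their mean has row sums $\frac32$, so $\mathbb E\|DF_T\|\le2\,(3/2)^T$. By Jensen's inequality, the limit is at most $\log\frac32$.

Substituting both bounds in (7) gives the rate $\log\varphi-\log\frac32=\log\frac{1+\sqrt5}3$. ∎
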